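\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\def\RR{{\mathbb R}}
\def\EE{{\mathbb E}}
\def\cD{{\mathcal D}}
\def\cR{{\mathcal R}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\cH{{\mathcal H}}
\def\OPT{\mathrm{OPT}}
\def\polylog{\mathrm{polylog}}
\def\inter{\operatorname{int}}
\newcommand{\eps}{\varepsilon}

\title{Beyond Partition Trees: Learning Nearly Optimal Schemes for\\ Idempotent Halfspace Range Searching in Two and Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known query-driven algorithms for range searching use a sample of queries to compete with the best partition tree, which can be polynomially worse than other structures of the same size. We show that in low dimensions one can compete with \emph{every} data structure in the semigroup model, at every storage budget. Our schemes work over idempotent semigroups, and as usual in this model, only stored sums and semigroup operations are counted.

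Consider $n$ points, a budget $s\ge n$, and an unknown distribution over halfplanes or over disks of a fixed radius. In polynomial time and from polynomially many samples, we build a scheme of size $O(s\log^2 n)$ whose expected query cost is, with high probability, within $O(\log^2 n)$ of that of the best scheme of size $s$. For halfspaces in $\RR^3$ and for arbitrary disks, we obtain the same factors in quasi-polynomial time, and factors $O(n^\eps)$ in polynomial time for any fixed $\eps>0$. We also prove two limitations. For halfspaces in $\RR^{19}$, no quasi-polynomial time algorithm achieves factors $2^{\log^{1-\eps}n}$ unless NP has randomized quasi-polynomial time algorithms. In the plane, polylogarithmic factors at linear storage require $n^{3/2-o(1)}$ samples, whereas a near-linear sample suffices against partition trees.
\end{abstract}

\section{Introduction}
In range searching, a set $P$ of $n$ weighted points is preprocessed so that the total weight inside a query range can be found quickly. Most solutions store the sums of certain subsets of $P$, called \emph{generators}, and answer a query by combining a few of them. The semigroup model \cite{Fre81,Yao85,Cha89} keeps exactly this much of a data structure. Its size is the number of generators, the cost of a query is the number of generators combined, and the generators are otherwise arbitrary. Partition trees, cutting trees, range trees and tables of cached answers all fit in this model, and it is the standard setting for lower bounds.

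Fotakis, Kalavas and Psarros \cite{FKP25} proposed to tailor the data structure to a query distribution that is known only through samples. They compute a partition tree whose expected number of visited nodes is within $O(\log n)$ of that of the best partition tree.

The best partition tree, however, can be a poor data structure for the distribution. Let $P$ be the $\sqrt n\times\sqrt n$ grid, and let the query be bounded by a random one of the $2(\sqrt n-1)$ lines between consecutive rows or columns. Any two points are separated with probability at least $1/(2(\sqrt n-1))$. Hence every spanning path is stabbed $\Omega(\sqrt n)$ times in expectation, and every partition tree has $\Omega(\sqrt n)$ visited nodes in expectation \cite[Lemma 3.1]{FKP25}. Storing the $O(\sqrt n)$ possible answers gives constant cost. The gap is not only a matter of caching. For uniformly distributed points and idempotent semigroups, overlapping generators answer all halfplane queries at cost about $n^{1/3}$ with linear storage \cite{FM10}.

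In this paper we remove the restriction to trees and learn a structure that competes with the whole model.

\subsection{Related work}
Worst-case lower bounds for halfspaces in the semigroup model are given in \cite{BCP93,AMX12}. They concern particular hard inputs, and do not tell us what is possible for a given pointset and distribution. Guarantees for a given distribution are known against restricted classes. These include comparison trees for two-sided orthogonal counting \cite{DHM12}, decision trees for several reporting problems \cite{ABC17}, and partition trees \cite{FKP25,KP26}, the last through the spanning trees of Chazelle and Welzl \cite{CW89}. Khanna, Padaki and Waingarten \cite{KPW26} study the learning of halfspace trees for nearest neighbor search. In databases, choosing which sums to store is called view selection \cite{HRU96}, and minimizing the query cost is hard to approximate for abstract families of views \cite{KM99}. We know of no earlier polylogarithmic or $n^\eps$ guarantee for halfspaces against unrestricted generators.

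We borrow several ideas. Greedy set cover over exponentially many sets, driven by an approximate oracle, is used for $2$-hop labels in \cite{CHKZ03}. Dynamic programming over geometric separators that discard a small part of an unknown optimal solution is due to Adamaszek and Wiese \cite{AW13}, and Mustafa, Raman and Ray \cite{MRR15} developed it for covering points by halfspaces in $\RR^3$. Our hardness proof uses the symmetric coloring game of \cite{FHKS02} and Erickson's lifting of point--line incidences to halfspaces \cite{Eri96}.

\subsection{Our results}
We address the following question.
\begin{question}
Can a sample of queries be turned efficiently into a data structure that is nearly as good as any other of the same size?
\end{question}

Let $\OPT(s)$ be the least expected query cost achievable with $s$ generators. Our first contribution is a positive answer in two and three dimensions.

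\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
Given $n$ points, a budget $s\ge n$, and $\mathrm{poly}(n)$ queries sampled from an unknown distribution, we can compute a scheme for idempotent semigroups with $\rho s$ generators whose expected cost is at most $\rho\cdot\OPT(s)$ with high probability. Here:
\begin{enumerate}
\item for halfplanes and for disks of a fixed radius, $\rho=O(\log^2n)$ in polynomial time;
\item for halfspaces in $\RR^3$ and for arbitrary disks, $\rho=O(n^\eps)$ in polynomial time for any fixed $\eps>0$, and $\rho=O(\log^2n)$ in quasi-polynomial time.
\end{enumerate}
\end{theorem}

The scheme answers every query exactly, including queries outside the support of the distribution. Two restrictions should be kept in mind. First, the generators of an answer may overlap, which is why we need idempotence ($w+w=w$). This covers maxima, set unions, and minimum-based sketches for approximate counting \cite{Coh97}, but not exact counting. Second, like the visiting number of \cite{FKP25}, our cost leaves out the work of deciding which generators to use. We return these decisions in a table of polynomial size that does not depend on the weights, and we do not claim a near-linear space RAM implementation.

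The difficulty is that an optimal generator need not have a simple shape. A convex polygon with many sides can serve different queries along different parts of its boundary, while being charged once. We cannot enumerate such generators, and cutting them into triangles multiplies their number. We show instead that, in the plane, an $\Omega(1/\log n)$ fraction of the work of any generator is done by a \emph{bundle} of simple pieces. The pieces serve disjoint sets of queries, and a hierarchy of separators certifies that they can be stored together as one generator. The best bundle can then be found by dynamic programming. In $\RR^3$ the separators come from planar graphs drawn on lower envelopes.

Our second contribution shows that the restriction on the dimension and the larger sample are both needed. Neither is needed against partition trees \cite{FKP25}.

\begin{theorem}[Informal version of Theorems~\ref{thm:hard} and~\ref{thm:samples}]
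For halfspaces in $\RR^{19}$ and any fixed $\eps>0$, the factor $\rho=2^{\log^{1-\eps}n}$ cannot be achieved in quasi-polynomial time unless NP has randomized quasi-polynomial time algorithms. For halfplanes and $s=3n$, a polylogarithmic $\rho$ requires $n^{3/2-o(1)}$ samples, regardless of the running time.
\end{theorem}

Section~\ref{sec:prel} defines the model. Section~\ref{sec:general} reduces the learning problem to the existence of bundles, Section~\ref{sec:sep} constructs them, and Section~\ref{sec:lim} presents the limitations.

\section{Preliminaries}\label{sec:prel}
We identify a query with the subset of $P$ that it contains, and write $\cR$ for the family of these subsets. A query distribution $\cD_Q$ is thus a distribution on $\cR$. For halfplanes and disks of a fixed radius $|\cR|=O(n^2)$, and for halfspaces in $\RR^3$ and arbitrary disks $|\cR|=O(n^3)$. In each case $\cR$ can be listed, with a geometric representative of each member, in polynomial time on a real RAM.

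\begin{definition}
A \emph{scheme} $\cG$ is a family of subsets of $P$, called generators, together with, for every $h\in\cR$, a list of generators whose union is $h$. Its size is the number of generators. The cost $\kappa(\cG,h)$ is one plus the length of the list of $h$. For $s\ge n$, $\OPT(s)$ is the minimum of $\EE_{h\sim\cD_Q}[\kappa(\cG,h)]$ over all schemes of size at most $s$.
\end{definition}

We drop redundant generators from every list, so $1\le\kappa\le n+1$. A scheme answers queries correctly over any commutative idempotent semigroup. Conversely, a data structure in the semigroup model over a faithful semigroup \cite{Yao85,Cha89} yields a scheme, by taking the supports of its stored sums. So $\OPT(s)-1$ is a lower bound on the expected number of terms for all such structures. A partition tree gives a scheme of size less than $2n$ whose cost is at most one plus its visiting number.

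A \emph{rectangle} is a pair $(X,Y)$ with $X\subseteq P$ and $Y\subseteq\cR$. It \emph{covers} the pairs in $X\times Y$, and it \emph{lies in} $(X',Y')$ if $X\subseteq X'$ and $Y\subseteq Y'$. It is \emph{full} if $X\subseteq h$ for every $h\in Y$. An \emph{incidence} is a pair $(p,h)$ with $p\in h$.

We use two classical results. The first is a special case of the $\eps$-net theorem.

\begin{theorem}[\cite{HW87}]\label{thm:net}
For every nonempty finite multiset of nonvertical planes in $\RR^3$ and every $\tau\ge2$, there is a subset $R$ of size $O(\tau\log\tau)$ with the following property. If no plane of $R$ passes strictly below a point, then at most a $1/\tau$ fraction of the multiset does.
\end{theorem}

\begin{theorem}[\cite{LT79}]\label{thm:lt}
The vertices of an $N$-vertex planar graph with nonnegative vertex weights can be partitioned into $V_1,V_2,S$ so that no edge joins $V_1$ to $V_2$, $|S|\le\sqrt{8N}$, and each $V_i$ has at most $2/3$ of the total weight.
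\end{theorem}

\section{Nearly-Optimal Expected Query Cost}\label{sec:general}
This section applies to any range space. We first describe the generators over which the algorithm searches.

\begin{definition}
Two rectangles $(X_1,Y_1)$ and $(X_2,Y_2)$ form a \emph{split} of $(X,Y)$ if both lie in $(X,Y)$, $Y_1\cap Y_2=\emptyset$, and both $(X_1,Y_2)$ and $(X_2,Y_1)$ are full.

Let $\cF$ be a family of rectangles and let $(X,Y)\in\cF$. A \emph{bundle of depth $0$} in $(X,Y)$ is either empty or consists of one full rectangle of $\cF$ that lies in $(X,Y)$. A \emph{bundle of depth $j\ge1$} in $(X,Y)$ is a bundle of depth $0$, or the union of two bundles of depth $j-1$ in two members of $\cF$ that form a split of $(X,Y)$.
\end{definition}

By induction on the depth, the members $(X',Y')$ of a bundle have pairwise disjoint sets $Y'$, and $(\bigcup X',\bigcup Y')$ is a full rectangle lying in $(X,Y)$. A bundle can therefore be stored as a single generator.

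\begin{definition}
For an integer $\alpha\ge1$, the family $\cF$ is \emph{$\alpha$-separating} if, for every full rectangle $(A,B)$ and every $U\subseteq A\times B$, the members of some bundle of depth at most $\alpha$ together cover at least $|U|/\alpha$ pairs of $U$.
\end{definition}

Fix a distribution $\nu$ on $\cR$ and a number $\lambda>0$. The \emph{price} of a full rectangle $(A,B)$ is $\lambda+\nu(B)$. The first term pays for storing $A$, and the second for using it in the queries of $B$. The \emph{efficiency} of $(A,B)$ for a set $U$ of incidences is $|U\cap(A\times B)|$ divided by the price.

\begin{lemma}\label{lem:oracle}
Given an $\alpha$-separating family $\cF$ and a nonempty set $U$ of incidences, we can find a full rectangle whose efficiency is at least $1/(2\alpha)$ times the maximum. The running time is polynomial in $n$, $|\cR|$, $|\cF|$, $\alpha$ and $|\log\lambda|$.
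\end{lemma}
\begin{proof}
For $\theta>0$, define the value of a bundle as
\[
\sum_{(X,Y)}\ \sum_{h\in Y}\max\bigl\{0,\ |U\cap(X\times\{h\})|-\theta\nu(h)\bigr\},
\]
where the outer sum is over its members. The value is additive over splits. So a bundle of maximum value can be found by dynamic programming, with one state for each member of $\cF$ and each depth up to $\alpha$.

Suppose a bundle has value at least $\theta\lambda$. Let $A'$ be the union of its sets $X$, and let $B'$ consist of the ranges with a positive term. Then $(A',B')$ is full. Each range occurs in at most one term, so $|U\cap(A'\times B')|\ge\theta\lambda+\theta\nu(B')$, and the efficiency is at least $\theta$.

Conversely, let $(A,B)$ attain the maximum efficiency $\theta^*$. Some bundle covers at least $\theta^*(\lambda+\nu(B))/\alpha$ pairs of $U\cap(A\times B)$. Keeping only the terms with $h\in B$, we see that its value is at least $\theta^*(\lambda+\nu(B))/\alpha-\theta\nu(B)$. This is at least $\theta\lambda$ whenever $\theta\le\theta^*/\alpha$.

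Since $1/(\lambda+1)\le\theta^*\le n|\cR|/\lambda$, it suffices to try all powers of two $\theta$ between $1/(2\alpha(\lambda+1))$ and $n|\cR|/\lambda$, and to keep the largest one for which the value reaches $\theta\lambda$.
\end{proof}

We can now prove the general learning theorem.

\begin{theorem}\label{thm:general}
Let $|\cR|\le\mathrm{poly}(n)$, let an $\alpha$-separating family $\cF$ be given, and let $s\ge n$ and $\delta\in(0,1)$. From $m\in O(n|\cR|\log(n/\delta))$ independent samples of $\cD_Q$, we can compute a scheme of size $O(\alpha\log n)\cdot s$ that, with probability at least $1-\delta$, has expected cost $O(\alpha\log n)\cdot\OPT(s)$. The running time is polynomial in $m$, $|\cF|$ and $\alpha$.
\end{theorem}
\begin{proof}
We may assume $s<|\cR|$, since otherwise we store every range. Let $\mu(h)$ be the probability of $h$ and $\nu(h)$ its frequency in the sample. Put $\eta=1/((n+1)|\cR|)$. By Chernoff bounds, each of the inequalities
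\[
\mu(h)\le2\nu(h)+\eta,\qquad \nu(h)\le2\mu(h)+\eta
\]
fails with probability at most $e^{-m\eta/8}$. So all of them hold with probability at least $1-\delta$. Since $1\le\kappa\le n+1$, the expected costs of any scheme under $\mu$ and under $\nu$ are then within a factor $3$ of each other. It remains to approximate $t^*$, the least expected cost under $\nu$ of a scheme of size at most $s$.

A cover of all incidences by full rectangles $(A_i,B_i)$ gives a scheme. Its generators are the sets $A_i$, and the list of $h$ consists of those with $h\in B_i$. Its expected cost under $\nu$ is at most $1+\sum_i\nu(B_i)$. In the same way, the optimal scheme gives a cover of total price at most $\lambda s+t^*$.

For every power of two $t\in[1,2n+2]$, set $\lambda=t/s$ and build a cover greedily, applying Lemma~\ref{lem:oracle} to the set $U$ of incidences not yet covered. Consider the run with $t^*\le t<2t^*$. A cover of price at most $2t$ exists, so some full rectangle always has efficiency at least $|U|/(2t)$. Each step therefore pays at most $4\alpha t/|U|$ per newly covered incidence. The total price is at most $\rho t$, where $\rho=4\alpha(1+\ln(n|\cR|))$. This run has at most $\rho t/\lambda=\rho s$ generators and expected cost at most $1+2\rho t^*$ under $\nu$. Among the runs with at most $\rho s$ generators, we return the one that is cheapest under $\nu$.
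\end{proof}

\section{Separators on Lower Envelopes}\label{sec:sep}
In this section we construct separating families. We begin with a splitting step common to all cases, and then choose the separators in two and in three dimensions. These constructions depend on an unknown rectangle $(A,B)$ and belong to the analysis. The algorithm needs only the family $\cF$.

\subsection{Patches}
Write a point of $\RR^d$ as $p=(x,z)$ with $x\in\RR^{d-1}$. Let $\Delta$ be a closed interval ($d=2$) or triangle ($d=3$) that has all projections $x$ of $P$ in its interior. Assume that every range $h$ is represented by a continuous function on $\Delta$, so that $p\in h$ if and only if $z\le h(x)$. Assume also that
\begin{equation}\label{eq:convex}
\{x: h(x)<g(x)\}\ \text{ and }\ \{x:h(x)\le g(x)\}\ \text{ are convex for all } g,h\in\cR.
\end{equation}
From now on, interiors and boundaries of subsets of $\Delta$ are taken relative to $\Delta$. A \emph{region} is a subset that is the closure of its interior.

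For $F\subseteq\cR$, let $E_F=\min_{g\in F}g$ be the lower envelope, with $E_\emptyset=+\infty$. We say that $g$ \emph{touches} $E_F$ at $x$ if $g(x)=E_F(x)$. The \emph{conflict set}
\[
c_F(h)=\{x\in\Delta: h(x)<E_F(x)\}
\]
is open, and it is convex by \eqref{eq:convex}.

\begin{definition}
A \emph{patch} is a pair $(\Omega,H)$, where $\Omega$ is a region, $H\subseteq\cR$, and every member of $H$ touches $E_H$ somewhere on $\partial\Omega$. The rectangle $(X,Y)$ of the patch is given by
\[
X=\{(x,z)\in P: x\in\Omega,\ z\le E_H(x)\},\qquad Y=\{h\in\cR:\emptyset\ne c_H(h)\subseteq\Omega\}.
\]
\end{definition}

The patch $(\Delta,\emptyset)$ has rectangle $(P,\cR)$. Since conflict sets are open and connected,
\begin{equation}\label{eq:Y}
h\in Y\iff c_H(h)\text{ meets }\Omega\text{ and misses }\partial\Omega.
\end{equation}

The next lemma adds a few functions to a patch, cuts the region in two, and then keeps only the functions that touch the envelope on the new boundaries. Forgetting the others is what keeps the description of a patch short.

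\begin{lemma}\label{lem:split}
Let $(\Omega,H)$ be a patch with rectangle $(X,Y)$, let $R\subseteq Y$, and let $F=H\cup R$. Let $\Omega=\Omega_1\cup\Omega_2$, where $\Omega_1,\Omega_2$ are regions with disjoint interiors. Let $H_i$ consist of the members of $F$ that touch $E_F$ on $\partial\Omega_i$. Then:
\begin{enumerate}
\item The pairs $(\Omega_i,H_i)$ are patches, and their rectangles $(X_i,Y_i)$ form a split of $(X,Y)$.
\item Let $X_0=\{(x,z)\in X:z\le E_F(x)\}$ and $Y_0=\{h\in Y:c_F(h)=\emptyset\}$, and let $\{i,j\}=\{1,2\}$. Suppose that $p=(x,z)\in X_0$, $h\in Y$ and $c_F(h)\subseteq\Omega_i$. Then $(p,h)$ is covered by one of the three full rectangles
\begin{equation}\label{eq:three}
(X_0,Y_0),\qquad(X_1,Y_2),\qquad(X_2,Y_1),
\end{equation}
or else $(p,h)\in X_i\times Y_i$ and $x\notin\Omega_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $R\subseteq Y$, we have $E_F=E_H$ on $\partial\Omega$. By the choice of $H_i$, we have $E_{H_i}\ge E_F$ everywhere, with equality on $\partial\Omega_i$. In particular, $(\Omega_i,H_i)$ is a patch.

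We claim that if $g\in F$ touches $E_F$ at a point $x_0\notin\inter\Omega_i$, then $g\ge E_{H_i}$ on $\Omega_i$. Suppose that $g(x)<E_{H_i}(x)$ for some $x\in\Omega_i$. Then $g\notin H_i$, so $g>E_F=E_{H_i}$ on $\partial\Omega_i$. On the other hand, the convex set $\{g\le E_{H_i}\}$ contains $x$ and $x_0$, and the segment between them meets $\partial\Omega_i$. This contradiction proves the claim.

The members of $H$ touch $E_F$ on $\partial\Omega$, and those of $H_j$ touch it on $\partial\Omega_j$. Neither boundary meets $\inter\Omega_i$, so the claim gives
\begin{equation}\label{eq:roof}
E_{H_i}\le E_H\quad\text{and}\quad E_{H_i}\le E_{H_j}\qquad\text{on }\Omega_i.
\end{equation}

The first inequality shows that $X_i\subseteq X$. It also shows that $c_H(h)$ meets $\Omega$ for every $h\in Y_i$. On $\partial\Omega$, such an $h$ satisfies $h\ge E_{H_i}\ge E_F=E_H$. Hence $Y_i\subseteq Y$ by \eqref{eq:Y}. If $h\in Y_j$, then $c_{H_j}(h)\subseteq\inter\Omega_j$, so $h\ge E_{H_j}\ge E_{H_i}$ on $\Omega_i$. Hence $X_i\subseteq h$ and $h\notin Y_i$. This proves the first point.

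For the second point, $(X_0,Y_0)$ is full by definition, and it covers $(p,h)$ if $c_F(h)=\emptyset$. Otherwise $c_F(h)$ meets $\Omega_i$ and misses $\partial\Omega_i$. The same is then true of $c_{H_i}(h)$, because $E_{H_i}\ge E_F$ with equality on $\partial\Omega_i$. So $h\in Y_i$. If $x\in\Omega_j$, then $p\in X_j$, and $(X_j,Y_i)$ covers the pair. If $x\notin\Omega_j$, then $p\in X_i$.
\end{proof}

\paragraph{Decompositions.}
Let $(A,B)$ be a full rectangle and let $U\subseteq A\times B$. A \emph{decomposition} of $U$ is a binary tree of patches built as follows. Every node has a set of \emph{live} pairs, all covered by its rectangle. The root is $(\Delta,\emptyset)$, and its live set is $U$. A node with no live pairs is a leaf.

At any other node we apply Lemma~\ref{lem:split}, choosing $R$ among the ranges that occur in its live pairs. By induction $F\subseteq B$, so the point of every live pair belongs to $X_0$. A live pair is \emph{captured} if one of the rectangles \eqref{eq:three} covers it. Otherwise, it becomes live at child $i$ if $c_F(h)\subseteq\Omega_i$, and it is \emph{lost} if there is no such $i$.

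\begin{corollary}\label{cor:bundle}
Suppose that a decomposition has $D$ levels of internal nodes and captures $M$ pairs. Suppose also that $\cF$ contains the rectangles of its patches and all its rectangles \eqref{eq:three}. Then some bundle of depth less than $D$ covers at least $M/(3D)$ pairs of $U$.
\end{corollary}
\begin{proof}
Fix a level and one of the three positions in \eqref{eq:three}. By Lemma~\ref{lem:split}, the rectangles in that position at the internal nodes of that level form a bundle. These $3D$ bundles cover all captured pairs.
\end{proof}

\subsection{Halfplanes and Disks of Fixed Radius}
In the plane, one vertical line is a separator that loses nothing.

\begin{lemma}\label{lem:plane}
For halfplanes, and for disks of a fixed radius, an $O(\log n)$-separating family can be computed in polynomial time.
\end{lemma}
\begin{proof}
Suppose first that the ranges are given by lines or circular arcs that satisfy \eqref{eq:convex}. Raising each function by a small generic constant, we may assume that no two agree at the abscissa of a point of $P$. This changes no range, and it preserves \eqref{eq:convex} in both applications below.

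We build a decomposition in which the abscissas of live points lie strictly between the endpoints of the interval $\Omega$. At a node, cut $\Omega$ at a median $x^*$ of the distinct live abscissas. Let $R=\{g\}$, where $g$ is the live range that is lowest at $x^*$. For every live range $h$, the set $c_F(h)\subseteq\Omega$ is an interval that avoids $x^*$, so no pair is lost. A pair that stays live has abscissa different from $x^*$. Thus the invariant is preserved, and the number of live abscissas at least halves. All of $U$ is captured within $1+\log_2n$ levels.

Every patch of this decomposition is determined by its two endpoints, which are abscissas of $P$ or endpoints of $\Delta$, and by at most two functions. The sets $X_0$ and $Y_0$ depend on one more function. We list all sets of points and all sets of ranges that are defined in this way, and let $\cF$ consist of all rectangles formed from them. By Corollary~\ref{cor:bundle}, this family of polynomial size is $O(\log n)$-separating.

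For halfplanes, we choose nonvertical representatives and treat the lower and the upper ones as two classes, reflecting the latter. Lines satisfy \eqref{eq:convex}. One class accounts for at least half of $U$, so the union of the two families is $O(\log n)$-separating.

For disks of radius $r$, partition $P$ by a grid of side $r/10$. Fix a nonempty cell with center $o$. The disks that contain the cell form one class. Together with the points of the cell they give a full rectangle, which we add to $\cF$. Any other disk that meets the cell has its center $q$ at distance between $0.92r$ and $1.08r$ from $o$. We divide these disks into four classes, according to the signed coordinate direction closest to $o-q$.

Consider the upward class; the others are rotations of it. Here $o$ is at least $0.65r$ above $q$ and at most $0.77r$ to its side. So within the cell, the disk is the set of points on or below its upper semicircle. This semicircle is defined on the interval $\Delta$ of radius $r/10$ around the abscissa of $o$. The difference of two translates of a concave function is monotone, so \eqref{eq:convex} holds.

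Let $\cF$ be the union of the families of all cells and classes. If $(A,B)$ is full and $B\neq\emptyset$, then $A$ lies in a disk and meets $O(1)$ cells. Hence a single cell and class account for a constant fraction of $U$.
\end{proof}

\subsection{Halfspaces in $\RR^3$}
Here a separator is a set of vertices on the envelope of a net, and we lose the pairs whose planes pass below one of them.

\begin{lemma}\label{lem:space}
Let $\cR$ be any family of halfspace ranges in $\RR^3$, and let $\tau$ be at least a sufficiently large constant. An $\alpha$-separating family with
\[
\alpha=O(\log n)\cdot n^{O(\sqrt{(\log\tau)/\tau})}
\]
can be computed in time $n^{\mathrm{poly}(\tau)}$.
\end{lemma}
\begin{proof}
As before, it suffices to treat lower halfspaces. Affine functions satisfy \eqref{eq:convex}. We perturb the representatives so that no three planes share a line and no four share a point. Let $k=\Theta(\tau\log\tau)$ be the size bound of Theorem~\ref{thm:net}.

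We build a decomposition with the following invariant. The region $\Omega$ is a union of triangles of some triangulation of $\Delta$. Its \emph{boundary edges}, which separate a triangle of $\Omega$ from one outside it, make up $\partial\Omega$. They have $b\le k$ endpoints in total, called \emph{boundary vertices}. Finally, $E_H$ is affine on every boundary edge. The root satisfies this with $b=0$. Under the invariant, each member of $H$ touches $E_H$ at a boundary vertex, so $|H|\le3b$.

\emph{The triangulation.} Consider a node with $W>0$ live pairs. Apply Theorem~\ref{thm:net} to the multiset that has one copy of $h$ for every live pair $(p,h)$. Let $R$ be the resulting net, and let $F=H\cup R$. The projection of $E_F$ subdivides $\Delta$ into convex cells with $O(k)$ vertices in total.

On a boundary edge $e$, the function $E_F=E_H$ is affine. So a plane of $F$ that touches $E_F$ at an inner point of $e$ touches it along all of $e$. Consequently no edge of the subdivision crosses $e$. Since no three planes share a line, no vertex of the subdivision is an inner point of $e$. We overlay the subdivision with the boundary edges and triangulate without adding vertices. The result is a triangulation $\mathcal T$ of $\Delta$ with $O(k)$ vertices, and $E_F$ is affine on each of its triangles. The region $\Omega$ is a union of triangles of $\mathcal T$, with the same boundary edges as before.

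For a range $h$, let $V(h)$ be the set of vertices of $\mathcal T$ in $c_F(h)$. Every edge or triangle that meets $c_F(h)$ has a vertex in $V(h)$, because $E_F-h$ is affine on it. It follows that $V(h)$ induces a connected subgraph when it is nonempty. Indeed, the segment between two of its vertices stays in $c_F(h)$. Each of the relatively open faces of $\mathcal T$ through which it passes has a vertex in $V(h)$, and consecutive faces belong to a common triangle.

\emph{The separator.} We apply Theorem~\ref{thm:lt} to $\mathcal T$, with weights that depend on the depth of the node. At even depth, every live pair $(p,h)$ with $V(h)\ne\emptyset$ puts weight one on some vertex of $V(h)$. At odd depth, the boundary vertices have weight one and the others weight zero. We obtain $V_1,V_2,S$ with $|S|\le\sigma$, where $\sigma=O(\sqrt k)$ is the same for all nodes. Let $\Omega_2$ be the union of the triangles of $\Omega$ that have a vertex in $V_2$, and let $\Omega_1$ be the union of its other triangles. All vertices of $\Omega_i$ lie in $V_i\cup S$.

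The function $E_{H_i}$ agrees with $E_F$ on $\partial\Omega_i$, so it is affine on the boundary edges of $\Omega_i$. A boundary vertex of $\Omega_i$ is either in $S$, or is a boundary vertex of $\Omega$ that lies in $V_i$. By induction, $b\le6\sigma$ at even depths and $b\le7\sigma$ at odd depths, since $\frac23\cdot7\sigma+\sigma\le6\sigma$. For large $\tau$ we have $7\sigma\le k$, so the invariant holds.

\emph{The loss.} Let $(p,h)$ be a live pair with $V(h)\cap S=\emptyset$. If $V(h)$ is empty, then so is $c_F(h)$, and the pair is captured. Otherwise $V(h)\subseteq V_i$ for some $i$, by connectivity. Every triangle of $\Omega$ that meets $c_F(h)$ then belongs to $\Omega_i$. Since $c_F(h)\subseteq\Omega$, we get $c_F(h)\subseteq\Omega_i$, and the pair is captured or passed to child $i$.

Hence a pair can be lost only if $V(h)$ meets $S$. By the choice of $R$, each vertex belongs to $V(h)$ for at most $W/\tau$ live pairs. So a node loses at most a fraction
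\[
\beta=\sigma/\tau=O\bigl(\sqrt{(\log\tau)/\tau}\bigr)\le1/2
\]
of its live pairs. Moreover, each child of a node at even depth has at most $2W/3$ live pairs. There are therefore $D=O(\log n)$ levels. By induction from the leaves, at least $(1-\beta)^D|U|=n^{-O(\beta)}|U|$ pairs are captured.

\emph{The family.} It remains to list the rectangles that can occur. Each set $X$ or $X_0$ is a Boolean combination of $O(k)$ halfspaces, bounded by planes of $F$ and by vertical planes through boundary edges.

If $H=\emptyset$, then $Y$ is $\cR$ or empty. Otherwise, construct the triangulation above with $R=\emptyset$. By \eqref{eq:Y}, $h\in Y$ if and only if $h<E_H$ at some vertex in $\Omega$ and at no boundary vertex. So $Y$ is a Boolean combination of $O(k)$ sets of the form $\{h:h(x)<z\}$, and these are halfspaces in the three-dimensional space of planes. The same holds for $Y_0=\{h\in Y:V(h)=\emptyset\}$.

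In either space there are $n^{O(k)}$ combinatorially distinct choices of the halfspaces. Each choice has $O(k^3)$ cells, and hence $2^{O(k^3)}$ Boolean combinations. Let $\cF$ consist of all rectangles formed from these sets. The claim now follows from Corollary~\ref{cor:bundle}.
\end{proof}

\subsection{Nearly-Optimal Schemes in Two and Three Dimensions}
We now combine the pieces.

\begin{theorem}\label{thm:main}
Let $P$ be a set of $n$ points, let $s\ge n$, and let $\delta\in(0,1)$. Let $\cD_Q$ be any distribution over one of the families below. From $O(n^{d+1}\log(n/\delta))$ independent samples, we can compute a scheme of size at most $\rho s$ that, with probability at least $1-\delta$, has expected cost at most $\rho\cdot\OPT(s)$.
\begin{enumerate}
\item For halfplanes, and for disks of a fixed radius, $d=2$ and $\rho=O(\log^2n)$. The running time is polynomial in $n$ and $\log(1/\delta)$.
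\item For halfspaces in $\RR^3$, and for arbitrary disks, $d=3$. For any fixed $\eps>0$ we can take $\rho=O(n^\eps)$, with running time polynomial in $n$ and $\log(1/\delta)$. We can also take $\rho=O(\log^2n)$, with running time polynomial in $2^{\polylog(n)}$ and $\log(1/\delta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first point follows from Theorem~\ref{thm:general} and Lemma~\ref{lem:plane}. For the second, disks become halfspaces under the map $x\mapsto(x,\|x\|^2)$. We use Lemma~\ref{lem:space} with $\tau$ a large constant that depends on $\eps$, or with $\tau=\Theta(\log^3n)$, which gives $\alpha=O(\log n)$.
\end{proof}

The same algorithm also optimizes the worst-case cost for a given pointset, with no samples.

\begin{corollary}
For the same families, factors $\rho$ and running times, the following holds. If some scheme of size $s\ge n$ has cost at most $t$ on every query, then we can compute a scheme of size $O(\rho s\log n)$ that has cost $O(\rho t)$ on every query.
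\end{corollary}
\begin{proof}
Run the algorithm in the proof of Theorem~\ref{thm:general} with $\nu$ uniform on the ranges not yet handled. At least half of them get a cost of at most twice the average, which is $O(\rho t)$. Keep their lists and repeat on the rest. There are $O(\log n)$ rounds.
\end{proof}

\section{Limitations}\label{sec:lim}
\subsection{Higher Dimensions}
In higher dimensions, deciding which queries can share a generator encodes a two-prover game.

\begin{theorem}\label{thm:hard}
Fix $\eps\in(0,1)$ and let $\rho=2^{\log^{1-\eps}n}$. Consider inputs that consist of $n$ points in $\RR^{19}$, a budget $s\ge n$, and a list of $\mathrm{poly}(n)$ halfspaces on which $\cD_Q$ is uniform. Suppose that a randomized quasi-polynomial time algorithm outputs, with probability at least $1/2$, at most $\rho s$ generators and lists for these halfspaces with expected cost at most $\rho\cdot\OPT(s)$. Then $\mathrm{NP}\subseteq\mathrm{RTIME}(2^{\polylog(n)})$.
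\end{theorem}
\begin{proof}
\emph{The game.} It is NP-hard to distinguish $3$-colorable graphs from graphs in which every $3$-coloring leaves a constant fraction of the edges monochromatic \cite{Pet94}. Given such a graph on $N$ vertices, consider the following game. One prover gets a random edge and answers with one of its six proper colorings. The other gets a random endpoint of that edge and answers with a color. They win if they agree on that endpoint. The value is $1$ in the first case and is bounded away from $1$ in the second.

Repeat the game $\ell$ times in parallel. By Raz's theorem \cite{Raz98}, the value in the second case is now at most $\eta=2^{-c\ell}$, for a constant $c\in(0,1]$. The pair of questions is uniform on a set $Q$ of size $N^{O(\ell)}$, and each pair of questions has exactly $\chi=6^\ell$ winning pairs of answers.

We encode questions and answers by positive integers, the answers being at most $\chi$. Let $\Gamma$ be the set of the $\chi|Q|$ tuples $\gamma=(u,v,a,b)$ such that $(u,v)\in Q$ and the answers $(a,b)$ win. Two tuples are \emph{consistent} if $u=u'$ implies $a=a'$ and $v=v'$ implies $b=b'$. We need two facts.
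\begin{itemize}
\item If the graph is $3$-colorable, then $\Gamma$ is the union of $\chi$ sets of pairwise consistent tuples. To see this, fix a proper coloring and permute its colors independently in each of the $\ell$ coordinates.
\item In the second case, every set of pairwise consistent tuples has size at most $\eta|Q|$. Its tuples have distinct pairs of questions, and they extend to strategies that win on all of them.
\end{itemize}

\emph{The instance.} Let $t=\lceil1/\eta\rceil$ and $L=2t|\Gamma|$. Consider the grid $[t]\times[2tL]$ and the $M=tL^2$ lines $y=\xi x+\omega$ with $\xi\in[L]$ and $\omega\in[tL]$. Each line contains $t$ grid points. The pointset has one copy of the grid for every tuple $\gamma'=(u',v',a',b')\in\Gamma$, so $n=2t^2L|\Gamma|=M$. There is one query for every tuple $\gamma=(u,v,a,b)$ and every line. It contains the point $(x,y)$ of copy $\gamma'$ if and only if $K^3\Phi_3+K^2\Phi_2+K\Phi_1+\Phi_0>0$, where
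\begin{align*}
\Phi_3&=(u-u')^2(v-v')^2,\\
\Phi_2&=(v-v')^2\bigl(2(a-a')+1\bigr)+(u-u')^2\bigl(2(b-b')+1\bigr),\\
\Phi_1&=\chi(a-a')+(b-b'),\\
\Phi_0&=1-2(y-\xi x-\omega)^2.
\end{align*}
The integer $K$ is large enough that the first nonzero term of this list determines the sign. The condition is affine in the following $19$ monomials: the eight nonconstant $u'^iv'^j$, the three $a'v'^j$ and the three $b'u'^i$, where $0\le i,j\le2$, and $x,y,x^2,xy,y^2$. Taking these as coordinates makes each query a halfspace in $\RR^{19}$.

A query of $\gamma$ contains exactly those points of copy $\gamma$ that lie on its line. It contains all or none of any other copy $\gamma'$, independently of the line. It contains all of that copy in precisely four cases:
\begin{itemize}
\item $u\ne u'$ and $v\ne v'$;
\item $u=u'$, $v\ne v'$ and $a'\le a$;
\item $u\ne u'$, $v=v'$ and $b'\le b$;
\item $(u,v)=(u',v')$ and $(a',b')$ precedes $(a,b)$ lexicographically.
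\end{itemize}
Hence two distinct tuples are consistent if and only if the queries of each contain the copy of the other. We set $s=3\chi M$.

\emph{Completeness.} Suppose the graph is $3$-colorable. For each of the $\chi$ consistent sets and each line, we store one generator, made of the points of that line in all copies of the set. For each $\gamma$, we store the union of the other copies that its queries contain. We also store all singletons, so that every halfspace can be answered. The size is at most $\chi M+|\Gamma|+n\le s$, and each listed query is a union of two generators. So $\OPT(s)\le3$.

\emph{Soundness.} In the second case, call a generator \emph{useful} for a query of $\gamma$ if it is contained in the query and has at least two points in copy $\gamma$. A query with no useful generator costs more than $t$. Two points determine a line, so a generator is useful for at most one query of each tuple. The tuples for which it is useful are pairwise consistent, so it is useful for at most $\eta|Q|$ queries in all. Therefore $s/(6\eta)$ generators are useful for at most $\chi|Q|M/2$ queries, which is half of the list. With at most $s/(6\eta)$ generators, the expected cost thus exceeds $t/2\ge3/(6\eta)$.

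Finally, $\log n=O(\ell\log N)$. For $\ell=\lceil(\log N)^{2/\eps}\rceil$ and large $N$, we have $\rho\le1/(6\eta)$ and $n=2^{\polylog(N)}$. We run the algorithm, check its lists, and accept if the size is at most $\rho s$ and the expected cost is at most $3\rho$. We accept with probability at least $1/2$ in the first case and never in the second.
\end{proof}

\subsection{Sample Size}
One generator can hold the answers to many unrelated queries at once, and a learner has to see these queries in order to do the same. This gives the following bound, whose proof is in Appendix~\ref{app:samples}.

\begin{theorem}\label{thm:samples}
Fix $\eps\in(0,1/2)$. For infinitely many $n$ there is a set of $n$ points in the plane with the following property. Consider any algorithm that takes $o(n^{3/2-\eps})$ samples and outputs a scheme of size at most $n^{1+\eps/2}$. There is a distribution over halfplanes with $\OPT(3n)\le3$ on which the expected cost of its output is $\Omega(n^{\eps/4})$.
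\end{theorem}

For halfplanes and linear storage, the number of samples needed for polylogarithmic factors thus lies between $n^{3/2-o(1)}$ and $O(n^3\log n)$. We do not close this gap. We also leave open whether polylogarithmic factors can be achieved in polynomial time in $\RR^3$, what happens in dimensions $4$ to $18$, and whether Theorem~\ref{thm:main} has an analogue for disjoint unions.

\appendix
\section{Proof of Theorem~\ref{thm:samples}}\label{app:samples}
We use the planar case of the lower bound of Arya, Mount and Xia \cite{AMX12} for general semigroups. It states that for all large $m$ and all $s'\ge m$, there is a set $P_0$ of $m$ points in the plane on which every scheme of size $s'$ for halfplanes has a query of cost at least $(m^2/s')^{1/3}/\polylog(m)$.

\begin{proof}
Take $n=km$ with $m=\Theta(n^{1/2+\eps})$ and $k=\Theta(n^{1/2-\eps})$. Let $P_0$ be the set above for $s'=\lceil n^{1+\eps}\rceil$. For large $n$, the lower bound is at least $t=n^{\eps/4}$.

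We claim that there is a nonempty set $\cH$ of halfplane ranges on $P_0$, all lower or all upper, such that any family of at most $n^{1+\eps/2}$ generators answers at most half of $\cH$ at cost less than $t$. Otherwise, we could repeatedly handle more than half of the remaining lower ranges, and then do the same for the upper ones. This would give a scheme of size $O(n^{1+\eps/2}\log m)\le s'$ in which every query costs less than $t$, a contradiction. After a reflection and a vertical scaling, the members of $\cH$ are halfplanes $y\le ax+b$ with $|a|\le1/2$.

For a small $\xi>0$, let $P$ consist of $k$ copies of $P_0$, where copy $i$ is the image of $P_0$ under
\[
(x,y)\mapsto(i+\xi x,\ -i^2-2i\xi x+\xi y).
\]
This map sends the halfplane $y\le ax+b$ to $y\le-i^2+(a-2i)(x-i)+\xi b$. As $\xi\to0$, copy $i'\ne i$ shrinks to the point $(i',-i'^2)$, which lies below the limiting boundary by $(i'-i)^2+a(i'-i)\ge1/2$. So for small $\xi$, every halfplane of copy $i$ contains all the other copies.

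For each $(i,j)\in[k]\times[n]$, independently choose a uniformly random member of $\cH$, and let $h_{ij}$ be its image in copy $i$. Let $\cD_Q$ return $h_{ij}$ for a uniformly random index $(i,j)$. Consider the scheme that stores:
\begin{itemize}
\item for each $j$, the union over all $i$ of the points of copy $i$ that lie in $h_{ij}$;
\item for each $i$, the points outside copy $i$;
\item all singletons.
\end{itemize}
It has size at most $3n$, and every $h_{ij}$ is a union of two of its generators. So $\OPT(3n)\le3$ for every outcome of the random choices.

The algorithm sees at most $kn/2$ samples, and we may reveal their indices too. With probability at least $1/2$, the index $(i,j)$ of a new query is not among them. In that case $h_{ij}$ is uniform and independent of the output. Restricting the output generators to copy $i$ and using the property of $\cH$, we see that the query costs at least $t$ with conditional probability at least $1/2$. The expected cost is therefore at least $t/4$, and this remains true for some fixed choice of the halfplanes $h_{ij}$.
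\end{proof}

\end{document}
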